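# Min-intersection and max-union are independent over SPARQL patterns under every AC⁰ encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** SPARQL patterns lack three multiset operators that SQL can express: min-intersection, max-union and arithmetic difference. We determine which of them can simulate which, over patterns with negation, DISTINCT and arbitrary filter predicates, but without aggregation or recursion. A simulation may re-encode the data by circuits of polynomial size and constant depth, and may rename, merge or discard individual answers. In particular, it may use order and arithmetic. We prove that the three operators generate exactly five languages. An operator composed of these three and arithmetic union can be simulated with min-intersection if and only if it is concave. A monotone one can be simulated with max-union if and only if it is convex. When either min-intersection or max-union is the only added operator, its nesting depth gives a strict hierarchy.

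## 1 Introduction

A multiset records how many copies of each element it contains, so a multiset operator is a rule for combining numbers of copies. If an element occurs five times in $R$ and twice in $S$, then it occurs

- seven times in the *arithmetic union* $R\cup S$;
- twice in the *min-intersection* $R\cap S$;
- five times in the *max-union* $R\sqcup S$;
- three times in the *arithmetic difference* $R-S$.

SQL can express all four. Angles, Gutierrez and Hernández [5] prove that core SPARQL, a multiset relational algebra and non-recursive multiset Datalog with safe negation simulate each other. They observe that SPARQL offers only the first of the four operators. They ask which set of multiset operators it ought to have, and how the different operators fit together.

To answer this one must know which operators are redundant in the presence of others. The answer should also withstand the devices of an actual translation. The simulations in [5] change the representation of the data, and real systems provide order, row numbers and arithmetic.

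Under these conditions the operators come close to defining each other. With an order, min-intersection expresses $xy+\max(x,y)$ (Example 3.3). Moreover, every query that uses all the operators is the difference of two queries that add only min-intersection (Proposition 3.4). So the languages to be separated have the same computational power up to one subtraction. We separate them by a geometric property instead.

**Related Work.** The four operators appear in the algebra of Dayal et al. [9], and Albert [3] studied their laws. Libkin and Wong [18] compared them in a nested language, where multisets can be tested for equality and min-intersection does define max-union. Console et al. [8] compared the fragments obtained by adding these operators and duplicate elimination to the positive flat algebra. Bertossi et al. [7] showed that their representation of multisets in stratified Datalog cannot express min-intersection. These separations concern data without order or arithmetic. With an order, languages that can compare counts reach uniform TC⁰, and few inexpressibility results are known [15].

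In complexity theory, Allender et al. [4] showed that constant-depth counting is not closed under minimum, maximum or truncated subtraction. This already excludes the three operators from plain SPARQL, and we claim no novelty for that. Closure properties of other counting classes are studied in [10, 16]. Those works concern a base class. The difficulty here is that the simulating query may itself apply min-intersection or max-union, in nested fashion and to polynomially many intermediate counts.

Our proof uses approximate counting [2, 21] and random restrictions [1, 12, 14]. The layer-by-layer analysis is inspired by work on threshold gates [17, 19], and the grouping of variables into blocks by random projections [20]. The last step of the nesting bound is a known argument about simplices [6, 22].

**Objectives and Contributions.** Our objective is to compare the extensions $\mathrm{SPARQL}[\Phi]$, for $\Phi\subseteq\{\cap,\sqcup,-\}$, of SPARQL patterns without aggregation or recursion. Throughout, a simulation translates the data in AC⁰ and the answers element by element (Definition 3.1).

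(1) We show that $\mathrm{SPARQL}[\Phi]$ is simulated in $\mathrm{SPARQL}[\Psi]$ if and only if $\Phi\subseteq\Psi$ or $\Psi$ contains arithmetic difference. Hence there are exactly five languages (Theorem 6.2).

(2) Among the operators composed of $\cup,\cap,\sqcup,-$, we show that $\mathrm{SPARQL}[\cap]$ simulates exactly the concave ones, and SPARQL exactly the linear ones. Among the monotone ones, $\mathrm{SPARQL}[\sqcup]$ simulates exactly the convex ones. These lower bounds tolerate an additive error $O(n^{1-\varepsilon})$ on graphs with $O(n)$ triples (Theorem 6.1).

(3) We show that intersecting $k$ multisets requires nesting depth exactly $\lceil\log_2k\rceil$ in $\mathrm{SPARQL}[\cap]$. The same holds for max-union in $\mathrm{SPARQL}[\sqcup]$ (Theorem 6.3).

Section 2 collects notation and known results. Section 3 defines the languages and simulations. Section 4 translates patterns into counting circuits. Section 5 proves the main technical result, which determines the local shape of the functions these circuits compute. Section 6 derives the separations and Section 7 concludes. Two claims are proved in the appendix.

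## 2 Preliminaries

### 2.1 Multiset operators

We write $\operatorname{card}(a,M)$ for the number of copies of $a$ in $M$. A function $\varphi:\mathbb N^k\to\mathbb N$ with $\varphi(0)=0$ is an *operator*. It acts on multisets by
$$\operatorname{card}(a,\varphi(M_1,\dots,M_k))=\varphi(\operatorname{card}(a,M_1),\dots,\operatorname{card}(a,M_k)).$$
Thus $\cup,\cap,\sqcup,-$ are the functions $x+y$, $\min(x,y)$, $\max(x,y)$ and $\max(x-y,0)$.

A *composite operator* is one defined by a term over these four. The term also defines a function on $\mathbb R_{\ge0}^k$. This function is nonnegative and continuous, and it is linear with integer coefficients on each of finitely many full-dimensional polyhedral cones covering the orthant. We call these linear functions its *pieces*. The words concave, convex, linear and monotone refer to this real function.

For a matrix $z\in\{0,1\}^{k\times n}$, we denote by $|z|\in\mathbb N^k$ its vector of row sums. For a real function $F$ on a Boolean cube, $\|F\|$ is the maximum of $|F|$, and $\operatorname{Lip}_v(F)$ is the largest change of $F$ caused by flipping the variable $v$.

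### 2.2 Boolean circuits

An *AC⁰ family* is a possibly non-uniform family of Boolean circuits of unbounded fan-in, constant depth and size $n^{O(1)}$. No such family decides which of two bit strings has more ones [1, 12]. A *$p$-restriction* treats the variables independently: each stays free with probability $p$, and otherwise receives a uniformly random bit. We use three known results.

**Fact 2.1** (approximate counting [2, 21]; see also [13]). *There is an AC⁰ family that, given a string with $s$ ones, outputs in unary an integer between $s$ and $2s$.*

**Fact 2.2** (random restrictions [1, 12, 14]). *For every AC⁰ family and every $\gamma>0$ there is a constant $r$ such that, with probability $1-o(1)$, an $n^{-\gamma}$-restriction makes every gate computable by a decision tree of depth at most $r$.*

This is the usual consequence of the switching lemma. For depth $d$, apply $d$ successive restrictions with $p=n^{-\gamma/d}$. A gate whose inputs have trees of depth $r$ fails to acquire one with probability $(O(pr))^r$, and a union bound applies when $r$ is a large constant.

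**Fact 2.3** (Erdős [11]). *Let $a_1,\dots,a_N$ be real numbers, at least $L$ of which exceed $\theta/2$ in absolute value. For independent uniform signs, $\sum\pm a_i$ lies in a given closed interval of length $\theta$ with probability at most $L^{-1/2}$.*

## 3 SPARQL with multiset operators

### 3.1 Syntax and semantics

A graph $G$ is a finite set of RDF triples. A pattern $P$ evaluates to a multiset $[\![P]\!]_G$ of partial mappings from variables to terms. We take the patterns of [5], and add DISTINCT and arbitrary filter predicates. The cardinality of a mapping $\mu$ is defined as follows.

- For a triple pattern $t$, it is 1 if $\mu$ binds exactly the variables of $t$ and $\mu(t)\in G$. Otherwise it is 0.
- For $P_1\ \mathrm{AND}\ P_2$, it is the sum, over compatible $\mu_1,\mu_2$ with union $\mu$, of the product of their cardinalities in $P_1$ and $P_2$.
- For $P_1\ \mathrm{UNION}\ P_2$, it is the sum of the two cardinalities.
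- For $P_1\ \mathrm{EXCEPT}\ P_2$, it is the cardinality in $P_1$ if $\mu$ does not occur in $P_2$. Otherwise it is 0.
- For $P_1\ \mathrm{FILTER}\ C$, where $C$ is any fixed set of mappings, it is the cardinality in $P_1$ if $\mu\in C$. Otherwise it is 0.
- For $\mathrm{SELECT}\ W\ P_1$, it is the total cardinality of the mappings whose restriction to $W$ is $\mu$.
- For $\mathrm{DISTINCT}\ P_1$, it is 1 if $\mu$ occurs in $P_1$. Otherwise it is 0.

The language $\mathrm{SPARQL}[\Phi]$ also allows the operators in $\Phi$, anywhere in a pattern. The *nesting depth* of a pattern is the largest number of these added operators on a branch of its parse tree.

### 3.2 Comparing expressive power

A simulation in the sense of [5] translates queries, databases and answers. The last two translations must be restricted, since otherwise either could evaluate the query itself. We restrict the database translation only on the following test graphs.

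For $z\in\{0,1\}^{k\times n}$, let $G_z$ consist of the triples $(u_j,p_i,z_{ij})$, for $1\le i\le k$ and $1\le j\le n$, together with $(u_0,p_0,0)$ and $(u_0,p_0,1)$. On $G_z$, the pattern
$$N_i=\mathrm{SELECT}\ \emptyset\ (?x,p_i,1)$$
returns $|z|_i$ copies of the empty mapping.

**Definition 3.1** (Simulation).

- A function $g$ from graphs to graphs is an *AC⁰ encoding* if, for each $k$, some AC⁰ family maps $z$ to the characteristic vector of $g(G_z)$ within a list of $n^{O(1)}$ triples. The list depends only on $k$ and $n$.
- A function $h$ on answers is *elementwise* if there is a partial function $h_0$ on mappings such that $\operatorname{card}(\mu,h(\Omega))=\sum_{h_0(\mu')=\mu}\operatorname{card}(\mu',\Omega)$.
- A pattern $P$ is *simulated* by $P'$ if there are such $g$ and $h$ with $[\![P]\!]_G=h([\![P']\!]_{g(G)})$ for every $G$.

A language is simulated in another if each of its patterns is. An operator $\varphi$ is simulated in a language if $\varphi(P_1,\dots,P_k)$ is, for all SPARQL patterns $P_i$.

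Our negative results allow $g$ and $h$ to depend on the pattern. Our positive results use the identity for both.

**Example 3.2.** Every first-order translation of the data is an AC⁰ encoding. For fixed $k$ and $n$, all graphs $G_z$ have the same terms and the same subject–predicate pairs. So an encoding may also number the terms, number the triples in lexicographic order, and add any polynomial-size tables that depend only on $k$ and $n$. Order, addition and multiplication are examples.

### 3.3 How close the operators are

**Example 3.3.** Let $<$ be a linear order on terms, and put $(x,y)=|z|$. Consider the patterns
$$
\begin{aligned}
P_1&=\mathrm{SELECT}\ ?a\ \big(((?a,p_1,1)\ \mathrm{AND}\ (?b,p_1,1))\ \mathrm{FILTER}\ ?b<\,?a\big),\\
P_2&=\mathrm{SELECT}\ ?a\ \big((?a,p_1,1)\ \mathrm{AND}\ (?b,p_2,1)\big).
\end{aligned}
$$
Then $T=\mathrm{SELECT}\ \emptyset\ (P_1\cap P_2)$ has cardinality $\sum_{0\le j<x}\min(j,y)$. This counts the pairs $(j,l)$ with $0\le j<x$, $0\le l<y$ and $l<j$. Exchanging $p_1$ and $p_2$ gives a pattern $T'$ that counts the pairs with $l>j$. Together they count $xy-\min(x,y)$ pairs. Hence the union of $N_1,N_2,T,T'$ has cardinality $xy+\max(x,y)$.

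The next observation is analogous to writing a piecewise linear network as a difference of convex functions [23].

**Proposition 3.4.** *For every $P$ in $\mathrm{SPARQL}[\cap,\sqcup,-]$ there are $P^+,P^-$ in $\mathrm{SPARQL}[\cap]$ such that every cardinality in $P$ is the cardinality in $P^+$ minus that in $P^-$. The same holds with $\mathrm{SPARQL}[\sqcup]$.*

*Proof.* We use induction on $P$. Differences of this form are closed under addition and subtraction. They are closed under SELECT and FILTER, which are linear, and under AND, which is bilinear. They are closed under minimum because
$$\min(a-b,a'-b')=\min(a+b',a'+b)-(b+b').$$
For cardinalities $v,v'$, max-union is $v+v'-\min(v,v')$ and arithmetic difference is $v-\min(v,v')$. The pattern $\mathrm{DISTINCT}\ P$ equals $P\cap\mathrm{DISTINCT}\ P^+$. Finally, EXCEPT is $v-\min(v,vv')$. Here $vv'$ is obtained by filtering both operands to a common domain, joining them, and taking the union over the finitely many domains. For $\sqcup$, use the displayed identity with max in place of min. ∎

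## 4 From SPARQL to counting circuits

This section represents the cardinalities of a simulating pattern by circuits. It then shows that, after a random restriction, a bounded number of variables determines the order of magnitude of each gate.

### 4.1 Translating patterns

A *counting circuit* has Boolean functions of $z$ as its leaves. Its other gates are sums of any number of inputs, and binary products, minima and maxima. It is a *min-circuit* if it has no maximum gates, and a *max-circuit* if it has no minimum gates. The *height* of a gate is the length of the longest path from it to a leaf. Its *nesting depth* is the largest number of minimum and maximum gates on such a path.

A family of counting circuits is *shallow* if it has constant height and polynomial size, and its leaves are outputs of an AC⁰ family. All values in a shallow family are $n^{O(1)}$.

**Lemma 4.1.** *Let $P$ be simulated by a pattern $P'$ of $\mathrm{SPARQL}[\Phi]$ with nesting depth $e$, where $\Phi\subseteq\{\cap,\sqcup\}$. Let $F(z)$ be the cardinality of the empty mapping in $[\![P]\!]_{G_z}$. Then $F$ is computed by a shallow family of nesting depth at most $e$. This family uses minima only if $\cap\in\Phi$, and maxima only if $\sqcup\in\Phi$. Moreover, the test $F(z)>0$ is in AC⁰.*

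*Proof.* In a shallow family, positivity of every gate is in AC⁰: replace sums and maxima by OR, and products and minima by AND.

Only polynomially many mappings can occur in the evaluation of $P'$ on the graphs $g(G_z)$. By induction, we build a gate for each subpattern and each such mapping. A triple pattern gives an output bit of the encoding, or 0. UNION and SELECT give sums, and AND gives a sum of products. FILTER keeps a gate or replaces it by 0. The operators $\cap$ and $\sqcup$ give a minimum and a maximum. DISTINCT gives a new leaf, namely a positivity test. EXCEPT multiplies a gate by a new leaf, namely a negated positivity test. Finally, $h$ gives one more sum. ∎

The same construction applies when the simulating query belongs to the multiset relational algebra or the non-recursive multiset Datalog of [5], extended with $\Phi$, and the encoding writes cardinalities in unary. Our lower bounds therefore hold for those targets too.

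### 4.2 Normalization of counting circuits

For an assignment $\alpha$ to some variables, $F_\alpha$ denotes $F$ with those variables replaced by their values. We still regard it as a function of all the variables.

**Definition 4.2** (Tame circuit). Let $c\ge1$. A counting circuit is *$c$-tame* if every gate $F$, including every leaf, has a set $J_F$ of at most $c$ variables such that $\max F_\alpha\le c\min F_\alpha$ for every assignment $\alpha$ to $J_F$.

Fixing variables preserves $c$-tameness. A leaf $F$ of a tame circuit depends only on $J_F$, since its values are 0 and 1.

**Lemma 4.3.** *For every shallow family and every $\gamma>0$ there is a constant $c$ such that an $n^{-\gamma}$-restriction makes the circuit $c$-tame with probability $1-o(1)$.*

*Proof.* For each gate $F$ we compute in AC⁰ a unary integer $\tilde F$ with $F\le\tilde F\le c_0F$, where $c_0$ depends only on the height. For a sum, apply Fact 2.1 to the concatenated estimates of its inputs. For a binary gate, look up the result in a table indexed by the two estimates.

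By Fact 2.2, with probability $1-o(1)$ all the tests $\tilde F\ge t$ acquire decision trees of depth at most $r$. For fixed $F$, these tests define a chain of sets whose densities are multiples of $2^{-r}$. So at most $2^r+1$ of them are distinct, and $\tilde F$ depends on at most $(2^r+1)2^r$ variables. Once these are fixed, $F$ lies between the constants $\tilde F/c_0$ and $\tilde F$. ∎

The next lemma bounds the relevant inputs of a gate by its output. It is here that the absence of subtraction matters.

**Lemma 4.4.** *Let $F$ be a gate of height $t$ in a $c$-tame circuit, with $\|F\|>0$.*

1. *If $F=\sum_iF_i$, then $\sum_i\|F_i\|\le c2^c\|F\|$.*
2. *If $F=U\circ V$ is a binary gate, put $J=J_U\cup J_V$. For each assignment $\alpha$ to $J$ we have $F_\alpha/\|F\|=U^\alpha\circ V^\alpha$, where each of $U^\alpha,V^\alpha$ has norm at most $c$ and is a nonnegative multiple of $U_\alpha$ or of $V_\alpha$.*
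3. *$\sum_v\operatorname{Lip}_v(F)=O(\|F\|)$, with a constant depending only on $c$ and $t$.*

*Proof.* (1) We have $F_i\ge\|F_i\|/c$ on a subcube of density at least $2^{-c}$. So $\|F_i\|\le c2^c\,\mathbb E F_i$ under the uniform distribution. Now sum over $i$.

(2) For a product, tameness gives $\|U_\alpha\|\,\|V_\alpha\|\le c^2\|F\|$, so the two factors can be rescaled as required. If one factor is zero, take both to be zero. For a maximum, divide both inputs by $\|F\|$.

For a minimum, if $F_\alpha$ coincides with $U_\alpha$ or with $V_\alpha$, take $U^\alpha=V^\alpha=F_\alpha/\|F\|$. Otherwise each of $U_\alpha,V_\alpha$ equals $F_\alpha$ somewhere. By tameness both have norm at most $c\|F\|$, and we divide them by $\|F\|$.

(3) We use induction on $t$. Sums are handled by (1). For a leaf, put $J=J_F$ and $\omega_v=[v\in J]$. For a binary gate, put
$$\omega_v=[v\in J]+c\sum_\alpha\big(\operatorname{Lip}_v(U^\alpha)+\operatorname{Lip}_v(V^\alpha)\big).\tag{1}$$
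In both cases $\operatorname{Lip}_v(F)\le\omega_v\|F\|$, and $\sum_v\omega_v=O(1)$ by the induction hypothesis. ∎

## 5 From counting circuits to concave functions

This section shows that, on a suitable random subcube, a tame min-circuit is close to a concave function of the row sums plus a linear function. All statements and proofs also hold for max-circuits, with max in place of min and convex in place of concave.

### 5.1 Concave functions of bounded depth

Let $\mathcal C_0$ be the set of affine functions on $\mathbb R^k$. Let $\mathcal C_{e+1}$ consist of the finite sums of functions $\min(\psi,\psi')$ with $\psi,\psi'\in\mathcal C_e$. These sets increase with $e$ and contain only concave functions. Each is closed under sums, nonnegative multiples, addition of affine functions and affine substitutions.

We write $\psi\in\overline{\mathcal C}_e$ if, on each finite subset of $\mathbb Q^k$, members of $\mathcal C_e$ approximate $\psi$ arbitrarily well. A continuous member of $\overline{\mathcal C}_e$ is concave.

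On a cube $\{0,1\}^{k\times K}$, let $\mathcal A_e$ be the set of functions
$$y\mapsto\psi(|y|)+\langle X,y\rangle,\qquad\psi\in\mathcal C_e,\quad X\in\mathbb R^{k\times K}.$$
This set is closed under sums and nonnegative multiples, and it contains every affine function of $y$.

### 5.2 Random subcubes

Fix a height bound $D$ and an even integer $q\ge4$. Put
$$K_t=q^{32^{D-t}}\quad(0\le t\le D),\qquad\delta=K_0^{-9}.$$
Thus $K_{t-1}=K_t^{32}$ and $K_D=q$. Given variables arranged in $k$ rows, we construct random cubes $Q_0,\dots,Q_D$.

- **Step 0.** Each row has $K_0$ *live blocks*. Independently, each variable enters each block of its row with probability $\delta$, these events being exclusive. A variable that enters no block receives a uniformly random bit.
- **Step $t\ge1$.** In each row, order the $K_{t-1}$ live blocks uniformly at random. The first $K_t$ stay live, and the others are paired consecutively. In each pair, a fair coin chooses one block whose variables become 1. The variables of the other block become 0.

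After Step $t$, a point $y$ of $Q_t=\{0,1\}^{k\times K_t}$ gives a common value to the variables of each live block. Empty blocks also count as coordinates. In this way every gate $F$ becomes a function on $Q_t$.

Let $d_t^e(F)$ be the distance of this function from $\mathcal A_e$ in the maximum norm. It is subadditive and positively homogeneous in $F$. It does not increase with $e$ or with $t$.

**Lemma 5.1.** *Let $F$ be a gate of height $t\le D$ and nesting depth at most $e$ in a $c$-tame min-circuit. Then*
$$\mathbb E\,d_t^e(F)=O(\delta\|F\|/K_t),$$
*with a constant depending only on $c$, $k$ and $t$.*

Flipping one block can change $F$ by about $\delta\|F\|$. The error in the lemma is smaller than this by the factor $K_t$.

*Proof.* We use induction on $t$, and write $K=K_t$. Sums follow from subadditivity and Lemma 4.4(1). So let $F$ be a nonzero leaf or binary gate, rescaled to have $\|F\|=1$. Take $J$ and $\omega$ from the proof of Lemma 4.4(3).

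For a block $j$, let $W_j$ be the sum of $\omega_v$ over its variables. A variable enters at most one block, so $\mathbb E[W_jW_{j'}]=O(\delta^2)$ for $j\ne j'$. Put
$$\tau=K^3\delta<1,\qquad u=kK\tau=kK^4\delta.$$

*Heavy outcomes.* Suppose that some live block $j_0$ of $Q_t$ has $W_{j_0}>\tau$. Setting all other coordinates to 0 turns $F$ into a function of one bit, which is affine. Therefore
$$d_t^e(F)\le\sum_{j\ne j_0}W_j\le\frac1\tau\sum_{j\ne j'}W_jW_{j'},$$
where the sums range over live blocks. The choice of live blocks is independent of Step 0. So these outcomes contribute $O(K^2\delta^2/\tau)=O(\delta/K)$ to the expectation.

*Light outcomes.* Otherwise $W_j\le\tau<1$ for every live block, so no live block meets $J$. A leaf is then constant on $Q_t$. A binary gate agrees on $Q_t$ with $U^\alpha\circ V^\alpha$ for some $\alpha$. By (1), every $U^\alpha$ and every $V^\alpha$ varies by at most $u$ on $Q_t$.

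There are at most $2^{2c}$ assignments $\alpha$. It therefore suffices to fix one, write $U=U^\alpha$ and $V=V^\alpha$, and bound the contribution of the light outcomes to $\mathbb E\,d_t^e(U\circ V)$. The induction hypothesis applies to $U$ and $V$, because fixing variables preserves tameness.

For a product, let $U_0,V_0\in[0,c]$ be the values at the origin of $Q_t$. Then
$$UV=V_0U+U_0V-U_0V_0+(U-U_0)(V-V_0).$$
Hence $d_t^e(UV)\le c\,d_t^e(U)+c\,d_t^e(V)+u^2$. This suffices, since $u^2=k^2K^8\delta^2\le k^2\delta/K$.

For a minimum, condition on Steps $0,\dots,t-1$, and put
$$\eta=d_{t-1}^{e-1}(U)+d_{t-1}^{e-1}(V)+\delta/K.$$
By induction, $\mathbb E\eta=O(\delta/K)$. By Claim 1 in the appendix, every light outcome outside an event of conditional probability at most $5kK^{-5}$ satisfies
$$d_t^e(\min(U,V))\le2\eta+k\delta/K^2.$$
On the remaining light outcomes, $\min(U,V)$ is within $u$ of a constant. These contribute at most $5kK^{-5}u=5k^2\delta/K$. ∎

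### 5.3 The local shape of a shallow family

For a function $\varphi$ and a point $\xi$, the *tangent function* is
$$\varphi'_\xi(s)=\lim_{\lambda\downarrow0}\frac{\varphi(\xi+\lambda s)-\varphi(\xi)}{\lambda},$$
provided the limit exists for all $s$. It is positively homogeneous.

**Theorem 5.2.** *Let $F_n$ be computed by a shallow family of min-circuits of nesting depth at most $e$. Suppose that, uniformly in $z\in\{0,1\}^{k\times n}$,*
$$F_n(z)/M_n=\varphi(|z|/n)+O(n^{-\varepsilon}),$$
*where $M_n>0$, $\varepsilon>0$ and $\varphi:[0,1]^k\to\mathbb R$ is Lipschitz. Then $\varphi'_\xi\in\overline{\mathcal C}_e$ at every $\xi\in(0,1)^k$ where the tangent function exists.*

*Proof.* Let $D$ bound the height, and fix an integer $a>\max(40,10/\varepsilon)$. Let $q$ tend to infinity through even integers, take the parameters of Section 5.2, and put
$$n=K_0^a,\qquad p=q^{-1/2},\qquad\nu=\big\lfloor n\min_i\min(\xi_i,1-\xi_i)\big\rfloor,\qquad b=p\delta\nu.$$
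Then $p=n^{-\gamma}$ for a constant $\gamma>0$. Also $b/n\to0$ and $b/n=\Omega(K_0^{-10})$. It follows that
$$n^{-\varepsilon}=o(b/n),\qquad K_0n^{2/3}=o(b),\qquad\delta/q=o(b/n).\tag{2}$$

In row $i$, keep $\nu$ variables. Set $\lfloor\xi_in-\nu/2\rfloor$ of the others to 1 and the rest to 0. Apply a $p$-restriction to the kept variables, and then apply Steps $0,\dots,D$ to those left free.

By Lemma 4.3, the restricted circuit is $c$-tame with probability $1-o(1)$, for a constant $c$. Since $\|F_n\|=O(M_n)$, Lemma 5.1 and Markov's inequality give, with probability at least $1/2-o(1)$,
$$d_D^e(F_n/M_n)=O(\delta/q)=o(b/n).\tag{3}$$

Each kept variable independently enters a given block of its row with probability $p\delta$. It becomes 1 before Step 1 with probability $(1-p\delta K_0)/2$. By Chebyshev's inequality, with probability $1-O(K_0n^{-1/3})=1-o(1)$, both of the following hold:

- every block has size within $n^{2/3}$ of $b$;
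- in every row, the number of kept variables that become 1 before Step 1 is within $n^{2/3}$ of $(\nu-bK_0)/2$.

Fix an outcome that has these two properties and satisfies (3). Exactly $(K_0-q)/2$ blocks of each row are set to 1. So a point $y\in Q_D$ represents an input $z$ with
$$|z|=n\xi+bs+O(K_0n^{2/3}),\qquad s=|y|-(q/2,\dots,q/2).$$
By (2) and the Lipschitz condition, for each fixed $s\in\mathbb Z^k$ and all corresponding $y$,
$$\frac nb\Big(\frac{F_n(z)}{M_n}-\varphi(\xi)\Big)=\varphi'_\xi(s)+o(1).$$

By (3), the left side is within $o(1)$ of a member of $\mathcal A_e$. Average that member over all $y$ with the same row sums. Its linear part becomes an affine function of $s$. We thus obtain $\psi_q\in\mathcal C_e$ with $\psi_q(s)\to\varphi'_\xi(s)$ for every $s\in\mathbb Z^k$.

Finally, given finitely many rational points with common denominator $m$, the functions $\psi_q(ms)/m$ belong to $\mathcal C_e$ and converge to $\varphi'_\xi$ at those points. ∎

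## 6 The expressive power of the multiset operators

### 6.1 Concave and convex operators

**Theorem 6.1.** *Let $\varphi$ be a composite operator. With simulations as in Definition 3.1:*

1. *$\varphi$ is simulated in $\mathrm{SPARQL}[\cap]$ if and only if it is concave.*
2. *If $\varphi$ is simulated in $\mathrm{SPARQL}[\sqcup]$, then it is convex. The converse holds when $\varphi$ is monotone.*
3. *$\varphi$ is simulated in SPARQL if and only if it is linear.*

*The necessary conditions hold even if the simulation only has to return $\varphi(|z|)+O(n^{1-\varepsilon})$ copies of the empty mapping on the graphs $G_z$, for some $\varepsilon>0$.*

*Proof.* Suppose that $\varphi(N_1,\dots,N_k)$ is simulated in $\mathrm{SPARQL}[\cap]$, exactly or with the stated error. The construction of Lemma 4.1 gives shallow min-circuits with $F_n(z)/n=\varphi(|z|/n)+O(n^{-\varepsilon})$. By Theorem 5.2, $\varphi'_\xi$ is concave for every $\xi\in(0,1)^k$. In particular,
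$$\varphi'_\xi(s)+\varphi'_\xi(-s)\le0.$$
So along every segment in $(0,1)^k$, the piecewise linear function $\varphi$ has nonincreasing slope. By homogeneity and continuity, it is concave on the whole orthant.

The version for max-circuits gives convexity in (2). An operator simulated in SPARQL is both concave and convex, and hence linear.

Conversely, a concave $\varphi$ is the minimum of its pieces. Each piece is at least $\varphi\ge0$ on the orthant, so its integer coefficients are nonnegative. Each piece is therefore expressible with UNION, the zero function being $P\ \mathrm{EXCEPT}\ P$. This proves (1) and (3). A convex $\varphi$ is the maximum of its pieces, and their coefficients are nonnegative when $\varphi$ is monotone. This proves (2). ∎

For example, the median of three cardinalities is neither concave nor convex. Neither min-intersection nor max-union suffices for it, although the two together do.

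### 6.2 There are exactly five languages

**Theorem 6.2.** *Let $\Phi,\Psi\subseteq\{\cap,\sqcup,-\}$. With simulations as in Definition 3.1, $\mathrm{SPARQL}[\Phi]$ is simulated in $\mathrm{SPARQL}[\Psi]$ if and only if $\Phi\subseteq\Psi$ or $\Psi$ contains arithmetic difference. Hence there are exactly five languages:*
$$\mathrm{SPARQL}\;<\;\mathrm{SPARQL}[\cap],\ \mathrm{SPARQL}[\sqcup]\;<\;\mathrm{SPARQL}[\cap,\sqcup]\;<\;\mathrm{SPARQL}[-].$$
*The second and third are incomparable.*

*Proof.* Sufficiency follows from the familiar identities $R\cap S=R-(R-S)$ and $R\sqcup S=R\cup(S-R)$.

For necessity, suppose that $\Psi\subseteq\{\cap,\sqcup\}$ and that $\Phi$ contains an operator outside $\Psi$.

- If it is $\sqcup$, then $\Psi\subseteq\{\cap\}$. Theorem 6.1(1) excludes a simulation, since max is not concave.
- If it is $\cap$, then $\Psi\subseteq\{\sqcup\}$. Theorem 6.1(2) excludes a simulation, since min is not convex.
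- If it is arithmetic difference, then a simulation of $N_1-N_2$ would put the test $|z|_1>|z|_2$ in AC⁰, by Lemma 4.1. This is impossible. ∎

### 6.3 Nesting depth

**Theorem 6.3.** *With simulations as in Definition 3.1, the operator $\min(x_1,\dots,x_k)$ is simulated by patterns of $\mathrm{SPARQL}[\cap]$ of nesting depth at most $e$ if and only if $k\le2^e$. The same holds for $\max(x_1,\dots,x_k)$ and $\mathrm{SPARQL}[\sqcup]$. In both languages, every additional level of nesting increases the expressive power.*

*Proof.* A balanced tree gives sufficiency. For necessity, apply Lemma 4.1 and Theorem 5.2 at $\xi=(1/2,\dots,1/2)$, where the tangent function of min is min. This gives $\min(s_1,\dots,s_k)\in\overline{\mathcal C}_e$. Claim 2 in the appendix then gives $k\le2^e$. The case of max reduces to the same claim by replacing each function $\psi(s)$ with $-\psi(-s)$. Taking $k=2^{e+1}$ separates depth $e+1$ from depth $e$. ∎

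## 7 Conclusions

We determined all the simulations among the extensions of SPARQL patterns by min-intersection, max-union and arithmetic difference. Arithmetic difference defines the other two, and there is no further dependency. Order, arithmetic and other AC⁰ encodings of the data do not change this. For monotone composite operators, concavity and convexity decide which of min-intersection and max-union is needed.

The results do not cover aggregation, recursion, or encodings that compute exact data-dependent counts. We have not characterized the non-monotone convex operators that max-union simulates. Our nesting bound also does not apply when min-intersection and max-union are both available.

## A Proof of claims

### A.1 One minimum gate

The idea is a dichotomy. If the linear parts of the two inputs differ by nearly a constant in each row, the difference can be absorbed into the concave parts. Otherwise the random coins are likely to separate the inputs, and the same input is the smaller one throughout the subcube.

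**Claim 1.** *Let $K\ge4$ be even, $\delta>0$, $e\ge1$ and $u=kK^4\delta$. Let $U,V$ be functions on $\{0,1\}^{k\times K^{32}}$. Suppose that $A,A'\in\mathcal A_{e-1}$ satisfy $\|U-A\|+\|V-A'\|\le\eta$. Let $Q$ be the random subcube produced by one step of Section 5.2 that leaves $K$ live blocks in each row.*

*Outside an event of probability at most $5kK^{-5}$, the following holds. If $U$ and $V$ each vary by at most $u$ on $Q$, then $\min(U,V)$ is within $2\eta+k\delta/K^2$ of $\mathcal A_e$ on $Q$.*

*Proof.* Write $A=\psi(|y|)+\langle X,y\rangle$ and $A'=\psi'(|y|)+\langle X',y\rangle$. Put $Z=X-X'$ and $\theta=\delta/K^3$. Call two blocks $j,j'$ of the same row *far* if $|Z_j-Z_{j'}|>\theta$. We first show that each of the following two conditions implies the conclusion.

(i) *No two live blocks of $Q$ are far.* On $Q$, the function $\langle Z,y\rangle$ is then within $kK\theta$ of an affine function $\ell(|y|)$. So $\min(A,A')$ is within $kK\theta=k\delta/K^2$ of
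$$\min(\psi+\ell,\psi')(|y|)+\langle X',y\rangle,$$
which restricts to a member of $\mathcal A_e$. Also, $\min(U,V)$ is within $\eta$ of $\min(A,A')$.

(ii) *At the origin of $Q$, we have $|A-A'|>2u$.* Say that $A<A'-2u$ there. If $U$ and $V$ each vary by at most $u$, then $U-V\le\eta$ throughout $Q$. So $\min(U,V)$ is within $\eta$ of $U$, and within $2\eta$ of $A$.

It remains to bound the probability that both conditions fail. Put $L=K^{24}$. In each row, the discarded blocks form $N=(K^{32}-K)/2\ge K^{31}$ pairs.

Fix a row and two of the first $K$ positions in its random order. The pair of blocks at these positions and the $N$ discarded pairs are exchangeable. So the probability that this pair is far, while fewer than $L$ of the discarded pairs are far, is at most $L/(N+1)$. By a union bound, the probability that (i) fails and no row has $L$ far discarded pairs is at most
$$kK^2L/(N+1)\le kK^{-5}.$$

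Now condition on orders in which some row has at least $L$ far discarded pairs. The row sums at the origin of $Q$ do not depend on the coins. Hence the value of $A-A'$ there is a constant plus
$$\sum_{\text{discarded pairs }\{j,j'\}}\pm\,\frac{Z_j-Z_{j'}}2,$$
with independent uniform signs. The interval $[-2u,2u]$ is covered by $4u/\theta=4kK^7$ closed intervals of length $\theta$. By Fact 2.3, condition (ii) fails with probability at most $4kK^7L^{-1/2}=4kK^{-5}$. Adding the two bounds proves the claim. ∎

### A.2 The minimum of many numbers

The following claim rests on the indecomposability of the simplex, as do the depth bounds in [6, 22]. We give a proof in the form needed here.

**Claim 2.** *If $\min(s_1,\dots,s_k)\in\overline{\mathcal C}_e$, then $k\le2^e$.*

*Proof.* Write $m(s)=\min_is_i$. We use induction on $e$. For $e=0$, the function $m$ must be affine, so $k=1$. Let $e\ge1$ and $k\ge2$, and fix a positive integer $B$ and $\varepsilon>0$.

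*Interpolation.* Let $\mathbf u_j$ be the unit vectors, let $\mathbf 1$ be their sum, and put $L=6kB$. Consider the $k+2$ points $\pm L\mathbf 1$ and $L\mathbf u_j$. Let $\Delta_i$ be the simplex spanned by all of them except $L\mathbf u_i$, and let $\beta_i$ be its barycenter. On $\Delta_i$ we have $m(s)=s_i$.

If $s_i=m(s)$, then $s=s_i\mathbf 1+\sum_{j\ne i}(s_j-s_i)\mathbf u_j$. This point lies in $\Delta_i$ when $|s_i|+\sum_{j\ne i}(s_j-s_i)\le L$. So the simplices cover $[-3B,3B]^k$.

The space spanned by $m$ and the affine functions has dimension $k+2$. A member that vanishes at our $k+2$ points vanishes on every $\Delta_i$, and is therefore zero. So every function $f$ agrees at these points with a unique function
$$\tilde f=\lambda(f)\,m+(\text{an affine function}).$$
Put $\Gamma(f)=\sum_i(f-\tilde f)(\beta_i)$. Both $\lambda(f)$ and $\Gamma(f)$ are fixed linear combinations of values of $f$ at finitely many rational points. Moreover $\lambda(m)=1$ and $\Gamma(m)=0$.

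If $f$ is concave, then $f-\tilde f$ is concave and nonnegative on each $\Delta_i$. For every $s\in\Delta_i$ there is $s'\in\Delta_i$ with $\beta_i=(s+ks')/(k+1)$. Therefore
$$0\le f-\tilde f\le(k+1)\,\Gamma(f)\quad\text{on }[-3B,3B]^k.\tag{4}$$

*Choosing one summand.* By hypothesis, some member of $\mathcal C_e$ has $\lambda\ge1/2$ and $\Gamma\le\varepsilon/(2k+2)$. All its summands have $\Gamma\ge0$. So one summand $f=\min(\psi,\psi')$, with $\psi,\psi'\in\mathcal C_{e-1}$, satisfies
$$\lambda(f)>0,\qquad(k+1)\,\Gamma(f)\le\varepsilon\lambda(f).$$
Subtract the affine part of $\tilde f$ from $\psi$ and $\psi'$, and divide both by $\lambda(f)$. They remain in $\mathcal C_{e-1}$, and (4) gives
$$m\le\min(\psi,\psi')\le m+\varepsilon\quad\text{on }[-3B,3B]^k.$$

*Halving the arity.* One of the two functions, say $\psi$, satisfies $\psi(-B\mathbf u_i)\le-B+\varepsilon$ for all $i$ in a set $I$ of size $\lceil k/2\rceil$.

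Let $s\in[-B,B]^k$ and $i\in I$. The point $s'=-2B\mathbf u_i-s$ lies in $[-3B,3B]^k$, and $m(s')=-2B-s_i$. By concavity,
$$m(s)\le\psi(s)\le2\psi(-B\mathbf u_i)-\psi(s')\le s_i+2\varepsilon.$$
Now fix $s_j=B$ for all $j\notin I$. This turns $\psi$ into a member of $\mathcal C_{e-1}$ that is within $2\varepsilon$ of $\min_{i\in I}s_i$ on $[-B,B]^I$.

Since $B$ and $\varepsilon$ were arbitrary, the minimum of $\lceil k/2\rceil$ numbers belongs to $\overline{\mathcal C}_{e-1}$. By induction $\lceil k/2\rceil\le2^{e-1}$, and so $k\le2^e$. ∎
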